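\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\F}{\mathbb{F}_q}

\title{A Short Proof of the Capacity of Symmetric PIR with Graph-Replicated Messages and Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric private information retrieval (SPIR) lets a user obtain one message from a set of servers so that no single server learns which message it is, and the user learns nothing about the other messages. We consider $N\geq 3$ servers that form the vertices of a connected simple graph, with one message stored at the two ends of each edge. For the setting in which the common randomness is replicated in the same way, with its message-specific database privacy constraint, Meel and Ulukus showed that rate $\frac1N$ is achievable, that each edge needs as much randomness as one message, and that $\frac1N$ is the capacity of path and regular graphs. We give a short proof of this theorem. Once the data on all other edges are fixed, the two answers on an edge form a two-out-of-two secret sharing of its message. A single chain of inequalities then bounds both the download and the randomness. It shows that the capacity is $\frac1N$ for every such graph, which answers a question of Meel and Ulukus, and it extends to uniform multigraphs. When all servers share the common randomness, we also close the gaps in their bounds for simple paths and cycles: the capacities are $\frac{2}{N+1}$ and $\frac{2(N-1)}{N^2}$, respectively.
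\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} allows a user to read a message from a distributed database while hiding its index from each server. Its capacity is the best possible ratio of message size to total download, and was determined for fully-replicated databases by Sun and Jafar \cite{SJ17}. Symmetric PIR (SPIR), due to Gertner et al.\ \cite{gertner}, also hides the undesired messages from the user. This requires common randomness at the servers. For fully-replicated databases, the SPIR capacity and the necessary amount of randomness were found in \cite{SJspir}.

In the graph-based storage model of Raviv, Tamo and Yaakobi \cite{RTY}, servers are vertices, and each message is an edge joining the two servers that hold it. The PIR capacity in this model depends on the graph. It is known for cycles \cite{BU19} and paths \cite{kong}, and bounds for other families appear in \cite{SGT,ge,SK}. Meel and Ulukus \cite{MU25a,MU25b,MU26} introduced SPIR in this model, with common randomness that is either attached to the edges or shared by all servers. Their main capacity theorem \cite[Theorems~1--3]{MU26} concerns the first setting. It states that rate $\frac1N$ is achievable on any connected graph with $N\geq3$ vertices, that the minimum randomness per edge equals the message size, and that $\frac1N$ is optimal for path and regular graphs. They asked whether some other graph has a larger capacity.

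To our knowledge, the only earlier proof of this theorem is the one in \cite{MU25a,MU26}. Most of its work lies in the converse, which adapts the PIR bounds of Sadeh, Gu and Tamo \cite{SGT}. It uses four lemmas, including one on pairs of adjacent answers and one on the neighborhood of a server. It then treats regular graphs, even paths and odd paths by separate arguments.

In this work, we bound each answer on its own. Given the data on all other edges, either answer on an edge reveals nothing about the message on that edge, while the two answers together reveal all of it. They are therefore shares of a secret. By the classical arguments for secret sharing \cite{KGH,CDGV} and for the one-time pad \cite{shannon}, each share, and the randomness that generates it, must be as large as the secret. This is the entire converse. It needs no pair bound, no neighborhood bound and no case distinction, and it applies to every graph in the model. Connections between SPIR and secret sharing, or conditional disclosure of secrets, are known for fully-replicated databases \cite{gertner,SH,WU}; here we use such a connection one edge at a time. For achievability, we use the scheme of \cite{MU26} with binary coefficients, and verify it in full.

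Two further results follow the main proof and are not needed for it. For fully-replicated randomness, we find the exact capacity and minimum randomness of paths and cycles, which subsumes \cite[Theorems~6 and~7]{MU26}. For graph-replicated randomness, we extend the capacity theorem to uniform multigraphs. We do not revisit the other PIR-to-SPIR conversions of \cite{MU26}, or its multigraph bounds for fully-replicated randomness.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} states the results for simple graphs. Section~\ref{sec:gr} contains the complete proof of the main theorem. Sections~\ref{sec:fr} and~\ref{sec:multi} give the two further results, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}
We use the model of \cite{MU26}. Let $G$ be a connected simple graph with vertex set $[N]=\{1,\ldots,N\}$, where $N\geq 3$, and with edges labeled by $[K]$. Thus $K\geq 2$, and every vertex lies on an edge. The vertices are non-colluding servers. Edge $k$ carries a message $W_k$, which is stored at its two ends. The messages $\cw=\{W_1,\ldots,W_K\}$ are independent and uniform on $\F^L$. All random variables are discrete, and entropies are in $q$-ary units.

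The servers also hold common randomness $\cR$, independent of $\cw$, in one of two ways.
\begin{enumerate}
\item \textit{Graph-Replicated Common Randomness:} $\cR=\{R_1,\ldots,R_K\}$ consists of i.i.d.\ variables, and $R_k$ is stored only at the two ends of edge $k$.
\item \textit{Fully-Replicated Common Randomness:} Every server stores all of $\cR$.
\end{enumerate}
We write $\mathcal{F}_n$ for the set of edges at server $n$, and $\cw_n,\cR_n$ for what this server stores. For $\cj\subseteq[K]$, let $W_\cj=\{W_\ell:\ell\in\cj\}$, and let $W_{\overline{k}}=\cw\setminus\{W_k\}$. The sets $R_\cj$ and $R_{\overline{k}}$ are defined likewise.

The user has private randomness $\cq$, independent of $(\cw,\cR)$. When $W_k$ is desired, server $n$ receives a query $Q_n^{[k]}$, which is a function of $\cq$. It returns an answer $A_n^{[k]}$, which is a function of $(Q_n^{[k]},\cw_n,\cR_n)$. For all $n$ and $k$, \emph{user privacy} requires the equality in distribution
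\begin{align}
(Q_n^{[k]},A_n^{[k]},\cw_n,\cR_n)\sim(Q_n^{[1]},A_n^{[1]},\cw_n,\cR_n),\label{eq:user}
\end{align}
and \emph{reliability} requires
\begin{align}
H(W_k\mid A_{1:N}^{[k]},\cq)=0.\label{eq:rel}
\end{align}
In the graph-replicated setting, \emph{database privacy} is the message-specific condition
\begin{align}
I\big(W_\cj;\,A_{1:N}^{[k]},\,\cR\setminus R_\cj,\,\cw\setminus W_{\cj\cup\{k\}},\,\cq\big)=0,\qquad \cj\subseteq[K]\setminus\{k\}.\label{eq:db1}
\end{align}
The queries are not listed because $\cq$ determines them. In the fully-replicated setting, the condition is
\begin{align}
I\big(W_{\overline{k}};A_{1:N}^{[k]}\mid\cq\big)=0.\label{eq:db2}
\end{align}

\textit{Capacity:} The rate of a scheme is $L/\sum_{n=1}^N H(A_n^{[k]})$. Its supremum is denoted by $\mathscr{C}(G)$ in the first setting and by $\mathscr{C}_{FR}(G)$ in the second.

\textit{Minimum Randomness Ratios:} In the first setting, $\rho^*$ is the infimum of $\rho=H(R_k)/L$ over all schemes. In the second, $\rho^*_{total}(G)$ is the infimum of $H(\cR)/L$.

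\section{Main Results}\label{sec:results}
The first theorem is the main result.

\begin{theorem}\label{thm:main}
For every connected simple graph $G$ with $N\geq3$ vertices, SPIR with graph-replicated common randomness has
\begin{align}
\mathscr{C}(G)=\frac1N,\qquad \rho^*=1,
\end{align}
and one scheme attains both values.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorems~1--3]{MU26}, and removes the restriction of the capacity upper bound to path and regular graphs. For instance, the star graph has SPIR capacity $\frac1N$ in this setting, although its PIR capacity is of order $\frac{1}{\sqrt N}$ \cite{SGT}.
\end{remark}

The second theorem concerns the path $\mathbb{P}_N$ and the cycle $\mathbb{C}_N$ on $N$ vertices.

\begin{theorem}\label{thm:fr}
For $N\geq3$, SPIR with fully-replicated common randomness has
\begin{align}
\mathscr{C}_{FR}(\mathbb{P}_N)=\frac{2}{N+1},\qquad \mathscr{C}_{FR}(\mathbb{C}_N)=\frac{2(N-1)}{N^2}.
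\end{align}
For both graphs, $\rho^*_{total}(G)=\mathscr{C}_{FR}(G)^{-1}-1$.
\end{theorem}

\begin{remark}
The case of $\mathbb{P}_3$ and the converse for $\mathbb{C}_N$ are due to \cite{MU25b,MU26}. For paths with $N\geq4$, Theorem~\ref{thm:fr} improves both of the earlier capacity bounds. For cycles, it shows that the earlier upper bound is achievable. Table~\ref{tab:results} gives the comparison.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llcc@{}}
\toprule
\textbf{Randomness} & \textbf{Graph} & \textbf{Result in \cite{MU26}} & \textbf{This work}\\
\midrule
graph-replicated & path or regular & $\frac1N$ & $\frac1N$\\
graph-replicated & arbitrary & at least $\frac1N$ & $\frac1N$\\
fully-replicated & $\mathbb{P}_N$, $N\geq4$ & between $\frac{2(N-1)}{N^2}$ and $\frac{2(N-1)}{N^2-N+2}$ & $\frac{2}{N+1}$\\
fully-replicated & $\mathbb{C}_N$ & between $\frac{2(N-1)}{N^2+N-1}$ and $\frac{2(N-1)}{N^2}$ & $\frac{2(N-1)}{N^2}$\\
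\bottomrule
\end{tabular}
\caption{SPIR capacities of connected simple graphs with $N\geq3$ vertices.}
\label{tab:results}
\end{table}

\section{SPIR with Graph-Replicated Randomness}\label{sec:gr}
This section proves Theorem~\ref{thm:main}, using only basic properties of entropy.

\subsection{Achievability Proof}\label{sec:scheme}
The scheme is that of \cite{MU26}, which pads the PIR scheme of \cite{RTY}. We describe it with one random bit per edge. Flipping the bit of the desired message goes back to \cite{chor}, and is used on graphs in, e.g., \cite{SK}.

Let $L=1$, and let each $R_\ell$ be uniform on $\F$. Fix an orientation of $G$, and set $\sigma_{n,\ell}=1$ if $n$ is the head of edge $\ell$ and $\sigma_{n,\ell}=-1$ if it is the tail. The user draws independent uniform bits $\cq=(h_1,\ldots,h_K)$. To retrieve $W_k$, it sends $b_{n,\ell}=h_\ell$ to each end $n$ of each edge $\ell$, except that the head of edge $k$ receives $b_{n,k}=1-h_k$. Server $n$ returns
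\begin{align}
A_n^{[k]}=\sum_{\ell\in\mathcal{F}_n}\sigma_{n,\ell}\,(R_\ell+b_{n,\ell}W_\ell).\label{eq:scheme}
\end{align}

\textit{Reliability:} The two ends of an edge have opposite signs, so the answers add up to $(1-2h_k)W_k=\pm W_k$, with a sign known to the user.

\textit{User Privacy:} For every $k$, each server sees independent uniform bits and applies the same rule \eqref{eq:scheme}.

\textit{Database Privacy:} An edge $\ell\in\cj$ enters the answers only through $Y_\ell=R_\ell+h_\ell W_\ell$. The vector $Y_\cj$ is uniform and independent of $(\cw,\cR\setminus R_\cj,\cq)$. Hence $W_\cj$ is independent of $(Y_\cj,\cw\setminus W_\cj,\cR\setminus R_\cj,\cq)$, and this tuple determines the second argument in \eqref{eq:db1}.

Each answer is one uniform symbol. The rate is therefore $\frac1N$, and $\rho=1$.

\subsection{Converse Proof}\label{sec:converse}
We first record the standard fact that the information in a single answer does not depend on the desired index; compare \cite[Lemmas~1 and~2]{SJspir}. It holds in both randomness settings.

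\begin{lemma}\label{lem:switch}
If $X$ and $Y$ are functions of $(\cw,\cR)$, then $I(X;A_n^{[k]}\mid Y,\cq)$ is the same for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:user}, we have $A_n^{[k]}=f_n(Q_n^{[k]},\cw_n,\cR_n)$, where neither the function $f_n$ nor the distribution $p_n$ of the query depends on $k$. Fixing $\cq$ fixes the query and leaves the distribution of $(\cw,\cR)$ unchanged. The quantity thus equals $\sum_u p_n(u)\,I(X;f_n(u,\cw_n,\cR_n)\mid Y)$.
\end{proof}

Now take any scheme and any server $i$. Let $k$ be an edge at $i$, let $j$ be its other end, and put
\begin{align}
Z=(W_{\overline{k}},R_{\overline{k}},\cq).
\end{align}

\textit{One answer reveals nothing.} Choose $k'\neq k$, and apply \eqref{eq:db1} with desired index $k'$ and $\cj=\{k\}$. It says that $W_k$ is independent of $(A_{1:N}^{[k']},R_{\overline{k}},\cw\setminus\{W_k,W_{k'}\},\cq)$. By \eqref{eq:rel}, this tuple determines $W_{k'}$, and hence $Z$. So $I(W_k;A_n^{[k']}\mid Z)=0$ for every $n$, and Lemma~\ref{lem:switch} gives
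\begin{align}
I(W_k;A_n^{[k]}\mid Z)=0,\qquad n\in[N].\label{eq:one}
\end{align}

\textit{Two answers reveal everything.} The answers of all servers other than $i$ and $j$ are functions of $Z$. Hence, by \eqref{eq:rel},
\begin{align}
H(W_k\mid A_i^{[k]},A_j^{[k]},Z)=0.\label{eq:two}
\end{align}

Since $H(W_k\mid Z)=L$, these two facts yield
\begin{align}
L\overset{\eqref{eq:one}}{=}H(W_k\mid A_j^{[k]},Z)\overset{\eqref{eq:two}}{\leq}H(A_i^{[k]}\mid Z)\overset{\eqref{eq:one}}{=}H(A_i^{[k]}\mid W_k,Z)\leq H(R_k),\label{eq:chain}
\end{align}
where the last step holds because $A_i^{[k]}$ is a function of $(W_k,Z,R_k)$.

The two ends of \eqref{eq:chain} give $\rho\geq1$. Its middle term gives $H(A_i^{[k]})\geq L$, and by \eqref{eq:user} this entropy is the same for every desired index. As server $i$ was arbitrary, the total download is at least $NL$. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
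Identity \eqref{eq:one} also appears inside the proof of \cite[Theorem~2]{MU26}, where it serves to bound the randomness. The simplification comes from applying it at one end of an edge to bound the answer at the other end.
\end{remark}

\begin{remark}
The earlier converse uses the statement \cite[Eq.~(42)]{MU26} that each $R_\ell$ at a server can be recovered from that server's query, answer and remaining storage. This does not follow from the model: it fails if an unused uniform symbol is appended to every $R_\ell$. The proof above does not use it.
\end{remark}

\section{SPIR with Fully-Replicated Randomness}\label{sec:fr}
This section proves Theorem~\ref{thm:fr}. On both graphs, edge $\ell$ joins servers $\ell$ and $\ell+1$. On the cycle, indices are read modulo $N$.

\subsection{Achievability Proof}
We mask a PIR scheme with noise from the kernel of its decoding map. Randomizing linearly decoded answers is a known way to obtain database privacy; see, e.g., \cite{FIKW}. Here the kernel depends on $k$, and condition (ii) below keeps it from disclosing $k$.

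\begin{lemma}\label{lem:mask}
Consider a scheme without common randomness that satisfies \eqref{eq:user}, in which server $n$ returns $B_n\in\F^{d_n}$. Let $B\in\F^D$ be the stacked answers, where $D=\sum_n d_n$. Suppose that for each desired index $k$ there is an $L\times D$ matrix $M_k$ such that
\begin{enumerate}
\item[(i)] given $\cq$, the vectors $M_kB$ and $W_k$ determine each other;
\item[(ii)] $M_k$ has rank $L$ even after the columns of any one server are deleted.
\end{enumerate}
Then there is an SPIR scheme with fully-replicated randomness, rate $L/D$ and $H(\cR)=D-L$.
\end{lemma}

\begin{proof}
Let the columns of a $D\times(D-L)$ matrix $P_k$ be a basis of $\ker M_k$, and let $P_{k,n}$ consist of the rows belonging to server $n$. By (ii), any values in the coordinates of server $n$ extend to a vector in $\ker M_k$. So $P_{k,n}$ has rank $d_n$.

Let $\cR$ be uniform on $\F^{D-L}$. The user adds to $\cq$ an independent, uniformly chosen invertible matrix $T$ of order $D-L$, and appends $P_{k,n}T$ to the query of server $n$. The server returns
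\begin{align}
A_n^{[k]}=B_n+P_{k,n}T\cR .
\end{align}
This answer is uniform on $\F^{d_n}$, so the rate is $L/D$.

\textit{Reliability:} We have $M_kA_{1:N}^{[k]}=M_kB$, which gives $W_k$ by (i).

\textit{User Privacy:} For every $k$, the matrix $P_{k,n}T$ is uniform over the $d_n\times(D-L)$ matrices of rank $d_n$, and is independent of the original query.

\textit{Database Privacy:} Given $(\cw,\cq)$, the stacked answers are uniform on $\{a:M_ka=M_kB\}$. By (i), this set depends only on $(W_k,\cq)$, which is independent of $W_{\overline{k}}$.
\end{proof}

In both applications, every message is split into two halves, numbered $0$ and $1$, and the user sends the bits of Section~\ref{sec:scheme}. Let $U_n$ be half $b_{n,n-1}$ of $W_{n-1}$, and let $V_n$ be half $b_{n,n}$ of $W_n$. Server $n$ can compute both. For $\ell\neq k$ we have $V_\ell=U_{\ell+1}$, whereas $V_k$ and $U_{k+1}$ are the two halves of $W_k$, in an order known to the user.

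\subsubsection{Scheme for Path Graphs}
We take the PIR scheme of \cite{kong}, up to signs, and add one symbol at server~$2$, as is done for $\mathbb{P}_3$ in \cite{MU25b}. Let $L=2$ and $U_1=V_N=0$. Server $n$ returns $X_n=U_n-V_n$, and server $2$ also returns $X_0=0$. The two rows of $M_k$ form the sums
\begin{align}
\sum_{n=1}^{k}X_n=-V_k,\qquad \sum_{n=k+1}^{N}X_n=U_{k+1},
\end{align}
with $X_0$ added to the sum that does not contain $X_2$. This gives (i). The rows have disjoint supports, and each involves at least two servers because $N\geq3$. This gives (ii). Lemma~\ref{lem:mask} applies with $L=2$ and $D=N+1$.

\subsubsection{Scheme for Cyclic Graphs}
Let $L=2(N-1)$, and view each half as a polynomial in $x$ of degree less than $N-1$. Server $n$ returns the $N$ coefficients of $B_n=U_n-xV_n$. This rule is invariant under rotation, so it suffices to define $M_k$ for $k=N$. In that case, the following sum telescopes:
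\begin{align}
\sum_{n=1}^N x^{n-1}B_n=U_1-x^NV_N.\label{eq:telescope}
\end{align}
Let $M_N$ map any $N$ polynomials $B_n$ of degree less than $N$ to the $L$ coefficients of the remainder of $\sum_n x^{n-1}B_n$ modulo
\begin{align}
g=1+x^{N-1}+x^{2N-2}.
\end{align}

The right side of \eqref{eq:telescope} has degree at most $2N-2$ and no $x^{N-1}$ term. No nonzero multiple of $g$ has this form. The remainder therefore determines $U_1$ and $V_N$, and (i) follows.

The columns of server $n$ are the remainders of $x^{n-1},\ldots,x^{n+N-2}$. Each of $x,\ldots,x^{2N-3}$ occurs at two or more servers, while $1$ and $x^{2N-2}$ occur at different servers. Deleting a server thus loses at most one of these last two monomials, and the relation $g\equiv0$ recovers it. This gives (ii). Lemma~\ref{lem:mask} applies with $L=2(N-1)$ and $D=N^2$.

\begin{example}[Cyclic graph]
Let $N=k=3$ and $T\cR=(s_1,\ldots,s_5)$. Denote the selected halves of $W_1$ and $W_2$ by $(a_1,a_2)$ and $(b_1,b_2)$, and let $U_1=(c_1,c_2)$ and $V_3=(c_3,c_4)$. Table~\ref{tab:c3} shows the answers for one choice of $P_3$. The row sums give the four symbols of $W_3$ from nine downloaded symbols, so the rate is $\frac49$.
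\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & server 1 & server 2 & server 3 & row sum\\
\hline
$1$ & $c_1+s_1$ & & & $c_1+s_1$\\
$x$ & $c_2-a_1+s_2$ & $a_1-s_2$ & & $c_2$\\
$x^2$ & $-a_2+s_3$ & $a_2-b_1+s_4$ & $b_1+s_1-s_3-s_4$ & $s_1$\\
$x^3$ & & $-b_2+s_5$ & $b_2-c_3-s_5$ & $-c_3$\\
$x^4$ & & & $-c_4+s_1$ & $-c_4+s_1$\\
\hline
\end{tabular}
\caption{Answers on $\mathbb{C}_3$ for $k=3$, arranged by their power of $x$ in \eqref{eq:telescope}.}
\label{tab:c3}
\end{table}

\subsection{Converse Proof}
As in \cite{MU26}, we expand the entropy of the answers in two opposite orders. For a given scheme, define
\begin{align}
\alpha_n=H(A_n^{[k]}\mid\cq),\qquad \beta_{n,\ell}=H(A_n^{[k]}\mid W_{\overline{\ell}},\cR,\cq),\qquad \Delta=\max_k H(A_{1:N}^{[k]}\mid W_k,\cq).
\end{align}
By Lemma~\ref{lem:switch} with $X=(\cw,\cR)$, neither $\alpha_n$ nor $\beta_{n,\ell}$ depends on $k$.

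The pair $(A_{1:N}^{[k]},\cq)$ determines $W_k$, so $H(A_{1:N}^{[k]}\mid\cq)=L+H(A_{1:N}^{[k]}\mid W_k,\cq)$. By \eqref{eq:db2}, this pair is also independent of $W_{\overline{k}}$, so $H(A_{1:N}^{[k]}\mid W_k,\cq)=H(A_{1:N}^{[k]}\mid\cw,\cq)\leq H(\cR)$. Thus
\begin{align}
\sum_{n=1}^N H(A_n^{[k]})\geq\sum_{n=1}^N\alpha_n\geq L+\Delta,\qquad H(\cR)\geq\Delta,\label{eq:delta}
\end{align}
and it remains to bound $\Delta$. For this, we use
\begin{align}
H(A_n^{[k]}\mid W_k,\cq)&=\alpha_n,\label{eq:single}\\
\beta_{\ell,\ell}+\beta_{\ell+1,\ell}&\geq L.\label{eq:pair}
\end{align}
To see \eqref{eq:single}, note that $I(W_k;A_n^{[k']}\mid\cq)=0$ for $k'\neq k$ by \eqref{eq:db2}, and apply Lemma~\ref{lem:switch}. Inequality \eqref{eq:pair}, which goes back to \cite[Lemma~3]{SGT}, holds because $A_\ell^{[\ell]}$ and $A_{\ell+1}^{[\ell]}$ determine $W_\ell$ given $(W_{\overline{\ell}},\cR,\cq)$.

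On either graph, take $k=1$ and apply the chain rule to the servers $1,2,\ldots,N-1$, in this order. The first term is $\alpha_1$ by \eqref{eq:single}. For $2\leq\ell\leq N-1$, the message $W_1$ and the answers preceding that of server $\ell$ are functions of $(W_{\overline{\ell}},\cR,\cq)$. Therefore,
\begin{align}
\Delta\geq\alpha_1+\sum_{\ell=2}^{N-1}\beta_{\ell,\ell}.\label{eq:forward}
\end{align}

\textit{Path graph $\mathbb{P}_N$:} The same argument with $k=N-1$ and the order $N,N-1,\ldots,2$ gives $\Delta\geq\alpha_N+\sum_{\ell=1}^{N-2}\beta_{\ell+1,\ell}$. Add this to \eqref{eq:forward}, and use $\alpha_1\geq\beta_{1,1}$, $\alpha_N\geq\beta_{N,N-1}$ and \eqref{eq:pair}. We obtain $2\Delta\geq(N-1)L$, that is,
\begin{align}
L+\Delta\geq\frac{N+1}{2}\,L.\label{eq:pathbound}
\end{align}

\textit{Cyclic graph $\mathbb{C}_N$:} Rotate the labels so that $\alpha_1$ is the largest $\alpha_n$. Then $\alpha_1\geq(L+\Delta)/N$ by \eqref{eq:delta}. With $k=1$ and the order $1,N,N-1,\ldots,3$, we get $\Delta\geq\alpha_1+\sum_{\ell=2}^{N-1}\beta_{\ell+1,\ell}$. Averaging this with \eqref{eq:forward} and using \eqref{eq:pair} gives $\Delta\geq\frac{L+\Delta}{N}+\frac{N-2}{2}L$, that is,
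\begin{align}
L+\Delta\geq\frac{N^2}{2(N-1)}\,L.\label{eq:cyclebound}
\end{align}

By \eqref{eq:delta}, the bounds \eqref{eq:pathbound} and \eqref{eq:cyclebound} match both the download and the randomness of the two schemes. This proves Theorem~\ref{thm:fr}.\qed

\section{Extension to Multigraphs}\label{sec:multi}
\subsection{Problem Setting}
In the multigraph $G^{(r)}$, each edge $\ell\in[K]$ of $G$ carries $r\geq2$ messages $W_{\ell,1},\ldots,W_{\ell,r}$. With graph-replicated randomness, it still carries a single $R_\ell$. The desired index is a pair $(k,\tau)$, and $W_\cj$ now denotes all messages on the edges in $\cj$. User privacy and reliability are as before. The database privacy condition of \cite{MU26} is that, for every $\cj\subseteq[K]$ containing $k$,
\begin{align}
I\big(W_\cj\setminus\{W_{k,\tau}\};\,A_{1:N}^{[k,\tau]},\,\cR\setminus R_\cj,\,\cw\setminus W_\cj,\,\cq\big)=0.\label{eq:db3}
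\end{align}

\subsection{Scheme and Converse}
The next theorem was obtained in \cite{MU26} with the capacity upper bound restricted to path and regular graphs $G$.

\begin{theorem}\label{thm:multi}
For every connected simple graph $G$ with $N\geq3$ vertices and every $r\geq2$, SPIR on $G^{(r)}$ with graph-replicated common randomness has $\mathscr{C}(G^{(r)})=\frac1N$ and $\rho^*=1$.
\end{theorem}

\begin{proof}
For achievability, draw one bit $h_{\ell,t}$ per message, flip $h_{k,\tau}$ at the head of edge $k$, and replace $b_{n,\ell}W_\ell$ in \eqref{eq:scheme} by $\sum_t b_{n,\ell,t}W_{\ell,t}$. Reliability, user privacy and the rate are unchanged. The edges in $\cj$ enter the answers only through $W_{k,\tau}$ and the symbols $Y_\ell=R_\ell+\sum_t h_{\ell,t}W_{\ell,t}$. Since $Y_\cj$ is uniform and independent of $(\cw,\cR\setminus R_\cj,\cq)$, condition \eqref{eq:db3} follows as before.

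For the converse, fix $(k,\tau)$ and put $Z=(\cw\setminus\{W_{k,\tau}\},R_{\overline{k}},\cq)$. Choose $\tau'\neq\tau$, and apply \eqref{eq:db3} with desired index $(k,\tau')$ and $\cj=\{k\}$. Call its second argument $S$. Then $S$ and the messages $W_{k,t}$, $t\neq\tau'$, are mutually independent, and $S$ determines $W_{k,\tau'}$ by reliability. So $W_{k,\tau}$ is independent of $(S,\{W_{k,t}:t\neq\tau,\tau'\})$, which determines $Z$ and $A_{1:N}^{[k,\tau']}$. Lemma~\ref{lem:switch}, whose proof is unchanged, now gives \eqref{eq:one} for $W_{k,\tau}$. Equations \eqref{eq:two} and \eqref{eq:chain} follow with $W_{k,\tau}$ in place of $W_k$, and yield both bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With graph-replicated randomness, each edge of the storage graph carries a two-out-of-two secret sharing scheme. This observation gives the converse to the capacity $\frac1N$ and the randomness ratio $1$ for all connected graphs on $N\geq3$ vertices, and for their uniform multigraphs.

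The argument relies on the message-specific conditions \eqref{eq:db1} and \eqref{eq:db3}, which allow conditioning on the randomness of the other edges. It does not determine the capacity when the randomness is graph-replicated but only \eqref{eq:db2} is imposed. With fully-replicated randomness, we settled simple paths and cycles. Their multigraph versions, as well as star and complete graphs with $N\geq4$, are left open here.

\end{document}
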